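# Which Heuristics Are "As If" Optimal in Dynamic Choice over Menus?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each period, a decision maker rents a bundle of tools, possibly empty, and learns the values of those tools only. Optimal strategies in this bandit problem with dependent arms have resisted characterization. I characterize the behavior they can produce as the prior varies. I assume that realized values lie in a finite set, that the prior may give weight to values that are never realized, and that gross rewards are continuous and unbounded in each tool's value. For every discount factor in $(0,1)$, a deterministic heuristic is uniquely optimal at all dates under some prior if and only if it ignores the order of past observations. This fails for a myopic decision maker, and for priors confined to the realized values. Suppose instead that the prior must have finite support and contain the true distribution, assumed free of ties, and that the heuristic must be matched with probability arbitrarily close to one. Then exactly one further condition appears: the heuristic must settle on a bundle that has no better subset.

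*Keywords:* Multi-armed bandits, dependent arms, heuristics, revealed preference, "as if" hypothesis

*JEL Classification Numbers:* C61, D81, D83

## 1 Introduction

### 1.1 Overview

Economists seldom claim that people solve dynamic programs. The usual claim is that people behave as if they did. Whether that claim has content depends on which behavior optimality rules out.

Consider the problem posed by Francetich (2014). A decision maker repeatedly chooses a bundle of costly tools. Value profiles are drawn independently over time from an unknown distribution, and she sees the values of the tools she carries. A firm that learns about experts only by keeping them on staff is an example. Bundles are the arms of a bandit. They overlap, and beliefs about different tools may be linked, so the index theorem of Gittins and Jones (1974) does not apply.

Francetich observes that an analyst who cannot describe the solution seems to have no way of checking whether anyone acts as if she had found it. He therefore sets the "as if" hypothesis aside and studies rules of thumb, such as reviewing the tools at preset dates and dropping those that have not paid for themselves.

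I show that the check can be made without solving the problem. The analyst knows the costs, the reward function, and the discount factor. She also knows that the decision maker regards value profiles as independent and identically distributed given the unknown distribution. She does not know the prior. In particular, she cannot exclude that it gives weight to values that never occur. Realized values lie in a finite set, the empty bundle is available, and gross rewards are continuous and unbounded in each tool's value.

One implication of optimality is immediate. A posterior does not depend on the order of the observations, so a uniquely optimal choice cannot depend on it either. The main result, Proposition 1, is that there is no other implication. *For every discount factor in $(0,1)$, every deterministic heuristic that ignores the order of the data is uniquely optimal under some countably supported prior, at every date and for every sequence of values from the given finite set.*

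The prior in that result need not contain the truth. Proposition 2 imposes Francetich's assumptions that the prior has finite support and contains the true distribution, under which no two bundles tie. It asks when a heuristic can be matched forever with probability arbitrarily close to one. Besides ignoring order, the heuristic must almost surely settle on a bundle with no better subset. These conditions are necessary and sufficient, and they do not involve the discount factor.

All the deterministic revision heuristics in Francetich (2014) pass the first test. His incremental-contribution and simple bundle-based heuristics also pass the second.

#### The role of looking ahead

One might expect a free choice of prior to explain anything, whether or not the decision maker plans ahead. This is false. Expected immediate rewards are analytic functions of the data counts, which limits how often a myopic Bayesian can change her mind. Proposition 4 shows that no prior makes her follow even the rule "review a single tool every ten periods and drop it if it has not covered its cost." With any positive discount factor, some prior does. It is the option value of experimentation that removes the remaining restrictions.

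Unrealized values are essential as well. An analyst who knows that the prior is confined to the realized values has further tests (Proposition 5).

### 1.2 Related literature

The model, the heuristics, and the no-better-subsets criterion are from Francetich (2014). Francetich and Kreps (2020a,b) develop that work by comparing the performance of heuristics. Bradt, Johnson and Karlin (1956) showed by example that dependence between arms can overturn natural properties of optimal strategies, such as staying on a winner. Piermont and Teper (2019) study the behavioral content of bandit models, taking preferences over strategies as data. Here the data are the choices themselves.

Proposition 1 belongs with the "anything goes" theorems, such as Debreu (1974) for excess demand. In dynamic programming, Boldrin and Montrucchio (1986) rationalize smooth policies by choosing the return function and a small discount factor. Rust (1994) rationalizes decision rules by choosing rewards. Here both rewards and discounting are given.

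The closest results vary beliefs. Shmaya and Yariv (2016) show that Bayesian updating places no restriction on a subject whose conjectures about the experimental design are unrestricted. Under restricted conjectures they obtain a sure-thing condition, of which Proposition 5 is a relative. Leike and Hutter (2015) make a Bayesian agent follow a given policy by having her believe that deviations are punished forever. Neither device is available here, since under every hypothesis values are i.i.d. and unaffected by choices.

The necessity of settling in Proposition 2 follows the standard reasoning of Rothschild (1974) and Easley and Kiefer (1988). Sustaining a long-run action by a belief that is correct about that action alone is also familiar; see Fudenberg, Lanzani and Strack (2021) and the "decoys" of Slivkins, Xu and Zuo (2025). Those papers concern limit actions, whereas I match the whole path. The proof of Proposition 1 borrows the idea of secret sharing for general access structures (Ito, Saito and Nishizeki, 1989).

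### 1.3 Outline of the paper

Section 2 sets up the problem. Sections 3 and 4 state the two characterizations, and Section 5 applies them to specific heuristics. Section 6 shows that patience and unrealized values are both needed for the first. Section 7 discusses open questions. Proofs are collected in the Appendix.

## 2 Problem Formulation

There is a finite set $X$ of $N\ge1$ tools, and tool $x$ costs $c_x>0$ per period. The feasible bundles form a family $Z\subseteq 2^X$ that contains all singletons and is closed under taking subsets. Let $Z_+:=Z\setminus\{\emptyset\}$. The case $Z=2^X$ is Francetich's. When $Z_+$ consists of the singletons, we have the classical bandit with an option to stop.

At each date $t=0,1,2,\dots$, the decision maker chooses $a\in Z$ and a profile $v\in\mathbb R_+^X$ is drawn. She observes $(v_x)_{x\in a}$ and earns
$$\rho(a,v):=W(v^a)-\sum_{x\in a}c_x,$$
where $v^a$ agrees with $v$ on $a$ and is zero elsewhere. Her discount factor is $\alpha\in[0,1)$. The following assumption is maintained throughout.

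**Assumption 1.** *The function $W:\mathbb R_+^X\to\mathbb R$ is continuous, $W(0)=0$, and $W(ke_x)\to\infty$ as $k\to\infty$ for each unit vector $e_x$.*

Total perfect substitution, $W(v)=\max_x v_x$, satisfies it. So do additive rewards.

A *hypothesis* $\mu$ is a finitely supported distribution of $v$, from which profiles are drawn independently over time. Write $r(a,\mu):=E^\mu[\rho(a,v)]$. Let $\mu(a,y)$ be the probability that the tools in $a$ take the values $y$. The empty bundle has a single vacuous observation, of probability one. A *prior* is a distribution over countably many hypotheses whose values have a common bound. It is *simple* if its support is finite.

It is convenient not to normalize beliefs. For a finite measure $m$ on hypotheses, let $r(a,m):=\sum_\mu m(\mu)r(a,\mu)$ and $m^{a,y}(\mu):=m(\mu)\mu(a,y)$. The optimal value $w$ satisfies the Bellman equation
$$w(m)=\max_{a\in Z}Q(a,m),\qquad Q(a,m):=r(a,m)+\alpha\sum_y w(m^{a,y}).$$

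The values of tool $x$ that can actually occur form a non-empty finite set $O_x$. I call them *ordinary*, and write $O_a:=\times_{x\in a}O_x$. Let
$$I:=\{(a,y):a\in Z_+,\ y\in O_a\}$$
be the set of ordinary observations. The *record* of an ordinary history is the vector $n\in\{0,1,2,\dots\}^I$ that counts how often each observation has been made. Write $|n|:=\sum_i n_i$ and $\mu[n]:=\prod_{i}\mu(i)^{n_i}$. Under a prior $\pi$, the posterior is proportional to $\pi(\mu)\mu[n]$.

A *heuristic* $H$ assigns a bundle, deterministically, to each ordinary history. A history is *reachable* if it is ordinary and its choices follow $H$.

**Definition 1.** *A heuristic is **order independent** if it makes the same choice at any two reachable histories with the same record.*

In that case I write $H(n)$ for the choice at a reachable record $n$. Idle periods leave the record unchanged, so an order-independent heuristic never leaves the empty bundle.

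**Definition 2.** *A prior **rationalizes** $H$ at a history if it gives the observations in that history positive likelihood, and the choice of $H$ is the only maximizer of $Q$ at the posterior.*

If a prior rationalizes $H$ at every reachable history, then every optimal strategy follows $H$ for as long as values are ordinary. Thus nothing is explained by indifference.

**Example 1.** There is one tool, with $W(v)=v$, cost $1/2$, and ordinary values $0$ and $1$. The heuristic starts by carrying the tool and reviews it after every ten observations. It drops the tool for good at the first review at which its average value is below $1/2$. This heuristic is order independent. The rule "drop the tool after two consecutive zeros" is not, since it treats the histories $(1,0,0)$ and $(0,1,0)$ differently.

## 3 Optimality under Some Prior

The following is the main result.

**Proposition 1.** *Let $\alpha\in(0,1)$. There is a prior that rationalizes $H$ at every reachable history if and only if $H$ is order independent.*

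Three consequences follow.

- The set of rationalizable heuristics is the same for all positive discount factors, all costs, and all $W$ satisfying Assumption 1. Behavior at ordinary histories identifies none of these.
- A single ordinary history, even an infinite one, cannot refute optimality unless the decision maker resumes after carrying nothing. Until she carries nothing, the record never repeats. Any other refutation must compare two histories.
- Some randomized rules are reproduced by a population of strict optimizers with different priors. Suppose a rule never leaves the empty bundle and, before choosing it, randomizes as a function of the record. Drawing its choice at each record in advance expresses it as a lottery over order-independent heuristics. Thompson sampling over non-empty bundles is an example.

The proof gives the decision maker a separate reason to act at each record. For each reachable record $j$ with $H(j)\ne\emptyset$, she believes that carrying exactly $H(j)$ may bring news of a particular opportunity. The opportunity is worth pursuing at $j$. It is not worth pursuing once any count exceeds its level in $j$. Its option value is then exactly zero, so it cannot disturb later choices. Opportunities attached to later records get weights too small to disturb earlier ones.

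These beliefs have side effects on immediate rewards and on the value of other news. The side effects must be cancelled exactly, at infinitely many records. I arrange for only finitely many likelihood functions to appear on ordinary histories, which reduces the cancellation to a finite linear system. To solve that system when tools are substitutes in payoffs, I make them complements in information: their values carry shares of a message that only certain bundles can read.

The prior depends on $\alpha$, uses countably many unrealized values, and gives preferences that are strict but not uniformly so. The decision maker keeps expecting values that do not arrive. The proposition describes what optimality implies, and makes no claim that such beliefs are plausible.

The finiteness of $O_x$ can be read as finite precision. Suppose true values have a density on a bounded range, and the heuristic rounds them to finitely many intervals. Replace each ordinary value in the construction by the uniform distribution on its interval. Position within an interval is uninformative, so the proof is unchanged. The countably many special values then have true probability zero automatically.

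## 4 Optimality When the Prior Contains the Truth

Let $\mathcal M$ be a non-empty finite set of distributions on $O_X$, the candidates for the truth. Assume that each $\mu\in\mathcal M$ has *no ties*: $r(a,\mu)\neq r(b,\mu)$ for $a\ne b$. Following Francetich (2014), call $b$ *internally stable* under $\mu$ if $r(b,\mu)\ge r(a,\mu)$ for all $a\subseteq b$.

**Definition 3.** *A heuristic **settles stably** under $\mu$ if, with probability one, there is an internally stable bundle that it chooses at all but finitely many dates.*

The bundle may be random, and it need not be objectively optimal.

**Proposition 2.** *Let $\alpha\in[0,1)$. The following are equivalent.*

*(i) For every $\epsilon>0$ there is a simple prior, with $\mathcal M$ in its support, that rationalizes $H$ at all dates with probability at least $1-\epsilon$ under each $\mu\in\mathcal M$.*

*(ii) $H$ is order independent on the histories that have positive probability under some $\mu\in\mathcal M$, and it settles stably under every $\mu\in\mathcal M$.*

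*If (ii) holds, the prior can be chosen to use only two non-ordinary values per tool, and to work simultaneously for all discount factors up to any given $\bar\alpha<1$.*

The prior here lives on a finite set of profiles, as in the original model. The construction differs from that of Proposition 1. For a long initial stretch, each record makes its own hypothesis overwhelmingly likely. Then beliefs pass to hypotheses that favor the final bundle and are pessimistic about all other tools. One of these is exactly right about the final bundle, so further data cannot favor the truth over it.

## 5 Evaluating Heuristics: The "As If" Criterion

The deterministic revision heuristics of Francetich (2014) start with all of $X$. At preset review dates $T_1<T_2<\cdots$, they pass to a subset of the current bundle.

- The *total-contribution* heuristic, defined for $W=\max$, credits a tool with its value whenever it was the best in the current bundle. It keeps the tools whose average credit covers their cost.
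- The *incremental-contribution* heuristic repeatedly removes the tool with the lowest average marginal contribution net of cost, as long as that number is negative.
- The *simple bundle-based* heuristic keeps the subset with the highest average net reward.

The *augmented* versions of the last two add a multiple of a sample standard error to each evaluation.

**Proposition 3.** *Let $Z=2^X$, let $W$ be non-decreasing and submodular, and let ties in evaluations be broken in a fixed order. For any review dates, these five heuristics are order independent. The incremental-contribution and simple bundle-based heuristics, augmented or not, also settle stably under every distribution on $O_X$.*

So all five are exactly optimal in the sense of Proposition 1, and four are optimal in the sense of Proposition 2. The total-contribution heuristic can fail the second test. In Francetich's Example 3, with $T_1$ large, it has positive probability of keeping two nearly redundant tools forever.

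His regret-matching heuristic is a randomized rule of the kind discussed in Section 3. His simulated-annealing heuristic has the strongest long-run guarantee of all, but with two or more tools it never settles. The proof that settling is necessary does not use determinism. Hence no optimizer whose simple prior contains a truth without ties behaves in that way.

## 6 Two Further Restrictions

Proposition 1 excludes $\alpha=0$. A myopic decision maker obeys an additional law, whatever unrealized values she entertains.

**Proposition 4.** *Let $\alpha=0$, and suppose a prior rationalizes $H$ at every reachable history. Let $n$ and $d$ be vectors of counts such that $n+kd$ is a reachable record for all $k\ge0$. Then*
$$\sum_{k\ge1:\ H(n+kd)\neq H(n+(k+1)d)}\frac1k<\infty .$$

**Example 1 (continuation).** The record with $k$ ones and $k+2$ zeros is reachable: observe $(1,0)$ $k$ times and then $(0,0)$. There the heuristic drops the tool if and only if $10$ divides $2k+2$. The sum in Proposition 4 diverges. So no prior rationalizes this heuristic at all reachable histories when $\alpha=0$, although for each $\alpha\in(0,1)$ some prior does.

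Restrictions also return if the analyst knows which values the decision maker considers possible. In that case an optimizer cannot have a definite plan to drop tools.

**Proposition 5.** *Let $\alpha\in[0,1)$. Suppose a prior whose hypotheses are all supported on $O_X$ rationalizes $H$ at every reachable history. Then there is no reachable history at which $H$ chooses a bundle $b$ and, whatever ordinary values it observes, goes on to choose the same $a\subsetneq b$ next period.*

The heuristic of Example 1 violates this after nine zeros. A strict optimizer keeps the tool for the tenth period only if she thinks that something other than $0$ or $1$ may happen.

## 7 Remaining Work and Conclusion

Two questions are left open. I do not know whether finitely many unrealized values suffice in Proposition 1, as they do in Proposition 2. Nor do I characterize rationalizable heuristics when the prior is confined to ordinary values. Proposition 5 gives only a necessary condition for that case.

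The results help explain why a general structural theory of dependent bandits has been hard to find. Under the assumptions made here, any property of uniquely optimal choices on ordinary histories that holds for all priors is a consequence of order independence. A sharper theory, or a sharper test of the "as if" hypothesis, has to restrict beliefs.

## Appendix

The function $w$ is a supremum, over strategies, of linear functions of $m$. It is therefore positively homogeneous and countably subadditive. If $|\rho|\le\bar\rho$ on the relevant values, then
$$|w(m)-w(m')|\le\frac{\bar\rho}{1-\alpha}\,\|m-m'\|_1 .$$
Since $w\ge0$ and $Q(\emptyset,m)=\alpha w(m)$,
$$w(m)=\max\Big\{0,\ \max_{a\in Z_+}Q(a,m)\Big\}.\tag{1}$$
The value of a known hypothesis is $w(\mu)=\max_a r(a,\mu)/(1-\alpha)$.

### Notation for Proposition 1

Rescale $W$ and $c$ so that $c_x>1$ for all $x$. Let $K$ be the size of the largest feasible bundle, and set
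$$B:=\frac{K+1}{1-\alpha},\qquad \beta:=\frac{\alpha K}{1-\alpha}>0,\qquad \eta:=\frac1{2N}.$$
Fix $R>\max\{2B,\,6|I|\}$. Fix $\zeta\in(0,1)$ so small that
$$16B\zeta\le\tfrac14,\qquad 8B\big[(1-\zeta)^{-|I|}-1\big]\le\tfrac14.\tag{2}$$

A *type* is an element $\tau$ of $\{0,*\}\cup I$. Given $\theta>0$, each type has a vector $q^\tau$ indexed by $I$:

- $q^0(a,y):=\theta^{|a|}$;
- $q^*:=\zeta q^0$;
- for $i\in I$, $q^i$ equals $q^0$ except that $q^i(i):=R^2q^0(i)$.

With $q^\tau[n]:=\prod_i q^\tau(i)^{n_i}$, we have
$$q^*[n]=\zeta^{|n|}q^0[n],\qquad q^i[n]=R^{2n_i}q^0[n].$$
Write $o^\tau(a):=\sum_{y\in O_a}q^\tau(a,y)$.

A *block* is a finite set $C$ of labels, together with a lottery over disclosure rules. Each label $h$ has a type $\tau(h)$ and is either *good*, with $\sigma_h=1$, or *bad*, with $\sigma_h=-1$. A *disclosure rule* assigns a partition $P_a$ of $C$ to each $a\in Z_+$, in such a way that $P_{a'}$ refines $P_a$ whenever $a\subseteq a'$.

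**Lemma 1.** *For every $\delta\in(0,1/2]$ there is $\theta>0$, with $o^\tau(a)\le\min\{\delta,\eta\}$ for all $\tau$ and $a\in Z_+$, for which the following holds. Any countable family of disjoint blocks can be assigned hypotheses $\mu_h$, with uniformly bounded values, such that for every block $C$, $h\in C$ and $a\in Z_+$:*

*(a) $\mu_h(i)=q^{\tau(h)}(i)$ for all $i\in I$.*

*(b) With probability $1-\eta$, bundle $a$ yields a "message." It identifies $C$, a rule drawn from the lottery of $C$, and the cell of $P_a$ containing $h$. Its likelihood is constant on that cell and zero for all other labels.*

*(c) Every other non-ordinary observation that is possible under $\mu_h$ is impossible for all other labels.*

*(d) $\big|r(a,\mu_h)-\sigma_h|a|\big|\le\delta$.*

*Proof.* By Assumption 1, there are $k_x^\pm$ with $W(k_x^\pm e_x)=N(c_x\pm1)/\eta$. Give each label $h$ a *small tag*, a number in $(0,\theta)$. For each $x$, give it also a *large tag* within $\theta$ of $k_x^+$ if $h$ is good, and of $k_x^-$ if $h$ is bad. Reserve countably many further numbers in $(0,\theta)$ as *codes*. Choose all these numbers positive, distinct, and non-ordinary. The distribution $\mu_h$ is the sum of three parts.

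*Ordinary part.* Write $q=q^{\tau(h)}$. Say that $(a',y')\in I$ extends $(a,y)$ if $a\subseteq a'$ and $y'$ agrees with $y$ on $a$. Starting from the largest bundles, define
$$\chi(i):=q(i)-\sum_{i'\text{ properly extends }i}\chi(i').$$
A proper extension satisfies $q(i')\le R^2\theta\, q(i)$. If $|I|R^2\theta\le\min\{\delta,\eta/2\}$, induction gives $0\le\chi(i)\le q(i)$, and $\sum_i\chi(i)\le\sum_i q(i)\le|I|R^2\theta$. For each $(a,y)\in I$, put mass $\chi(a,y)$ on the profile that equals $y$ on $a$ and the small tag of $h$ elsewhere. The other two parts use no ordinary values, so (a) holds.

*Message part.* This has mass $1-\eta$. Draw a disclosure rule. For each $S\in Z_+$, number the cells of $P_S$ by distinct residues modulo $|C|$. Give each $x\in S$ a residue, its *share*. The shares are uniformly distributed subject to summing to the number of the cell containing $h$, and are independent across $S$. The value of tool $x$ is a code for the block, the rule, and all the shares held by $x$.

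If $S\subseteq a$, bundle $a$ sees all the shares for $S$. They have probability $|C|^{1-|S|}$ if their sum is the number of the cell containing $h$, and zero otherwise. If $S\not\subseteq a$, the shares seen have probability $|C|^{-|S\cap a|}$ whatever $h$ is. Since $P_a$ refines $P_S$ for $S\subseteq a$, (b) follows.

*Payoff part.* This has the remaining mass, $\eta-O(\theta)$. A uniformly chosen tool takes its large tag for $h$, and the others take the small tag of $h$.

A non-ordinary observation from the first or third part contains a tag, which proves (c). As $\theta\to0$, continuity of $W$ gives, uniformly in $h$ and in the family of blocks,
$$r(a,\mu_h)\to\frac{\eta}{N}\sum_{x\in a}\frac{N(c_x+\sigma_h)}{\eta}-\sum_{x\in a}c_x=\sigma_h|a|.$$
This proves (d). □

Below, constants in $O(\delta)$ depend only on $\alpha$ and $N$. By (d), a bad label has $w(\mu_h)=0$. A good label has $w(\mu_h)\le B$ and $\alpha w(\mu_h)=\beta+O(\delta)$.

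Give the labels summable weights $m_h\ge0$. At record $n$, label $h$ has *mass* $m_hq^{\tau(h)}[n]$. Write $w(n)$ and $Q(a,n)$ for the values at this measure, and $w_D(n)$ for the value of its restriction to a set $D$ of labels. Let $1_i$ be the record consisting of the single observation $i$. By Lemma 1 and homogeneity, for $a\in Z_+$,
$$Q(a,n)=\sum_C U_C(a,n)+\alpha\sum_{y\in O_a}w(n+1_{(a,y)}),\tag{3}$$
where
$$\begin{aligned}U_C(a,n):={}&\sum_{h\in C}m_hq^{\tau(h)}[n]\Big\{r(a,\mu_h)+\alpha\big(\eta-o^{\tau(h)}(a)\big)w(\mu_h)\Big\}\\&+\alpha(1-\eta)\,E\sum_{D\in P_a}w_D(n).\end{aligned}\tag{4}$$
The expectation is over the disclosure rule. Note that $U_C$ depends only on the weights within $C$.

**Lemma 2.** *For each type $\tau$ there are finitely many "balancing" blocks with the following property, provided $\delta$ is small enough. For every $u\in\mathbb R^{Z_+}$, their labels can be given non-negative weights so that $\sum_CU_C(a,n)=q^\tau[n]\,u(a)$ for all $a\in Z_+$ and all $n$.*

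*Proof.* Each block has one good and one bad label, both of type $\tau$. By homogeneity, $w_D(n)=q^\tau[n]w_D(0)$ for every subset $D$ of such a block. Hence $U_C(a,n)=q^\tau[n]U_C(a,0)$.

For $b\in Z_+$, define
$$\varphi_b(a):=\frac{1+\mathbf 1\{a=b\}}4,\qquad f_b(a):=\frac{|a|-\varphi_b(a)}N .$$
On $Z_+$, the function $f_b$ increases with set inclusion and takes values in $[\eta,1]$. Block $C_b$ draws a single uniform number in $[0,1]$. The partition $P_a$ separates the two labels if that number is at most $(f_b(a)-\eta)/(1-\eta)$, and is trivial otherwise. This is a disclosure rule. Bundle $a$ then reveals the label with total probability $f_b(a)-o^\tau(a)$, and yields a message revealing only the block with probability $1-f_b(a)$.

Give the good label weight $1$ and the bad label weight $1+\beta/N$. By (4),
$$\begin{aligned}U_{C_b}(a,0)&=-\frac\beta N|a|+\beta f_b(a)+O(\delta)+\alpha(1-f_b(a))w_{C_b}(0)\\&=-\frac\beta N\varphi_b(a)+O(\delta)+\alpha(1-f_b(a))w_{C_b}(0).\end{aligned}$$
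Apply (3) to this block alone. Since $o^\tau(a)\le f_b(a)$, every non-empty bundle has a $Q$-value of at most $-\beta/(4N)+O(\delta)+\alpha w_{C_b}(0)$. For small $\delta$, (1) forces $w_{C_b}(0)=0$. Therefore
$$U_{C_b}(\cdot,0)=-\frac\beta N\varphi_b+O(\delta).$$

Take one more block, with both weights equal to $1$ and with partitions that always separate the labels. Its vector $U_C(\cdot,0)$ is $\beta\mathbf 1+O(\delta)$, where $\mathbf 1$ is the vector of ones.

The vectors $\varphi_b$ form a basis of $\mathbb R^{Z_+}$, and their sum is a positive multiple of $\mathbf 1$. So the origin is interior to the simplex with vertices $\beta\mathbf 1$ and $-(\beta/N)\varphi_b$, $b\in Z_+$. It stays interior when the vertices move by $O(\delta)$, for small $\delta$. Thus every $u$ is a non-negative combination of the vectors $U_C(\cdot,0)$. Multiply the weights in each block by its coefficient. □

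**Lemma 3.** *For each record $j$ and each $b\in Z_+$, there is a weighted "prize" block $C$ such that*
$$U_C(a,n)=\sum_\tau q^\tau[n]\,\ell^\tau_j(a)+\mathbf 1\{a=b\}\,p_j(n).$$
*Its total weight and the numbers $|\ell_j^\tau(a)|$ are at most $\zeta^{|j|}$ times a constant independent of $j$. Moreover, $p_j(n)=0$ unless $n\le j$ coordinatewise, and*
$$0\le p_j(n)\le 8B\,\zeta^{|j|}q^0[n],\qquad p_j(j)\ge2\,\zeta^{|j|}q^0[j].$$

*Proof.* Let $\lambda:=8\zeta^{|j|}/(\alpha(1-\eta))$. The block consists of:

- a good label $g$, of type $0$ and weight $\lambda$;
- a bad label $h_0$, of type $0$ and weight $\lambda R$;
- for each $i\in I$, a bad label $h_i$, of type $i$ and weight $\lambda R^{-2j_i-1}$.

Let $D:=C\setminus\{h_0\}$. There is a single disclosure rule. The partition $P_a$ is trivial if $a\not\supseteq b$, equals $\{D,\{h_0\}\}$ if $a=b$, and separates all labels if $a\supsetneq b$. Define $p_j(n):=\alpha(1-\eta)w_D(n)$.

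Consider any measure on $C$ in which $g$ has mass $M>0$ and the bad labels have total mass at least $RM$. Even if the label were revealed after one period, a non-empty bundle would yield at most $MB-RM/2<0$. By (1), the measure has value zero.

This applies to $C$ at every record, because of $h_0$. So $w_C(n)=0$ for all $n$. The ratio of the mass of $h_i$ to that of $g$ is $R^{2(n_i-j_i)-1}$, which is at least $R$ when $n_i>j_i$. So $w_D(n)=0$ unless $n\le j$.

Every term of (4) other than those involving $w_C$ and $w_D$ is the mass of a single label times a bounded number that does not depend on $n$. Collecting these terms by type gives the stated form. The bounds on $\ell_j^\tau$ follow because the total weight is at most $\lambda(1+R+|I|)$.

Full information gives $w_D(n)\le B\lambda q^0[n]$, which is the upper bound on $p_j$. At $n=j$, carrying one tool once and then stopping gives
$$w_D(j)\ge\lambda q^0[j]\Big(\frac12-\frac32\cdot\frac{|I|}R\Big)\ge\frac{\lambda q^0[j]}4,$$
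which is the lower bound. □

**Proof of Proposition 1.** Histories with the same record have the same posterior, so order independence is necessary.

Suppose $H$ is order independent. Take the balancing blocks of every type. For each reachable record $j$ with $H(j)\ne\emptyset$, take the prize block for $j$ and $b=H(j)$. Fix $\delta$ as in Lemma 2, and assign hypotheses to all these blocks by Lemma 1.

Since $\sum_j\zeta^{|j|}\le(1-\zeta)^{-|I|}$, the prize blocks have finite total weight, and the vectors $\ell^\tau:=\sum_j\ell_j^\tau$ are well defined. No prize block uses type $*$, so $\ell^*=0$. Apply Lemma 2 with $u=-\ell^\tau$ for $\tau\neq *$, and with $u=-\mathbf 1$ for $\tau=*$. The total weight is finite and positive. Normalizing it gives a prior, under which every ordinary history has positive likelihood. Normalization does not affect choices, so I keep the original weights.

Let $z(n):=\zeta^{|n|}q^0[n]$. For every record $n$ and $a\in Z_+$,
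$$U(a,n):=\sum_CU_C(a,n)=-z(n)+\sum_{j\ge n:\ H(j)=a}p_j(n),$$
where $j$ ranges over reachable records. By Lemma 3 and (2), the terms with $j\ne n$ add up to at most
$$8Bz(n)\sum_{j\ge n,\ j\neq n}\zeta^{|j|-|n|}\le\frac{z(n)}4 .$$
Hence $U(a,n)\le8Bz(n)$ for all $a$ and $n$. At a reachable record,
$$U(a,n)\ge z(n)\ \text{ if }a=H(n),\qquad U(a,n)\le-\tfrac34z(n)\ \text{ if }a\neq H(n).\tag{5}$$

It remains to bound the last term of (3). Let $M(n)$ be the total mass at $n$, and define
$$\psi:=\sup_n\frac{\max\{w(n)-16Bz(n),\,0\}}{M(n)}\le B.$$
We have
$$\sum_{y\in O_a}z(n+1_{(a,y)})\le\zeta z(n),\qquad \sum_{y\in O_a}M(n+1_{(a,y)})\le M(n).$$
So (3) gives
$$Q(a,n)\le8Bz(n)+16B\zeta z(n)+\alpha\psi M(n)\le16Bz(n)+\alpha\psi M(n).$$
By (1), $\psi\le\alpha\psi$, and so $\psi=0$. The last term of (3) therefore lies between $0$ and $16B\zeta z(n)\le z(n)/4$.

Let $n$ be reachable. By (5), every non-empty $a\ne H(n)$ has $Q(a,n)\le-z(n)/2<0$. If $H(n)=\emptyset$, the empty bundle is thus the only maximizer. Otherwise $Q(H(n),n)\ge z(n)>0$. Then $Q(\emptyset,n)=\alpha w(n)<w(n)$, and $H(n)$ is again the only maximizer. □

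### Remaining proofs

**Lemma 4.** *Let $\pi$ be a normalized belief, with $|\rho|\le\bar\rho$ on the values it allows. Let $F$ be a set of hypotheses with $\pi(F)\ge1-\epsilon$.*

*(a) If the hypotheses in $F$ have the same marginal on $a$, and $a$ is optimal at $\pi$, then $r(a,\pi)\ge r(a',\pi)-2\bar\rho\epsilon/(1-\alpha)$ for all $a'\in Z$.*

*(b) Suppose $r(b,\mu)\ge r(a,\mu)+\Delta$ for all $\mu\in F$ and $a\neq b$, where $\Delta>0$. If $(1-\epsilon)\Delta>2\bar\rho\epsilon/(1-\alpha)$, then $b$ is the only optimal bundle at $\pi$.*

*Proof.* (a) Subadditivity gives $Q(a',\pi)\ge r(a',\pi)+\alpha w(\pi)$. For the restriction $m$ of $\pi$ to $F$, homogeneity gives $\sum_yw(m^{a,y})=w(m)$. Using the Lipschitz bound twice,
$$Q(a,\pi)\le r(a,\pi)+\alpha w(\pi)+\frac{2\bar\rho\epsilon}{1-\alpha}.$$
Combine the two inequalities.

(b) Relative to full information, choosing $b$ forever loses at most $2\bar\rho\epsilon/(1-\alpha)$. Starting with any other bundle loses at least $(1-\epsilon)\Delta$. □

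**Proof of Proposition 2.** *(i) implies (ii).* Two reachable histories with record $n$ both have probability $\mu[n]$ under $\mu$. If $\mu[n]>0$, take $\epsilon<\mu[n]$. The prior must then rationalize $H$ at both histories, so the two choices agree.

Next fix $\mu\in\mathcal M$ and a prior as in (i). For each $\mu'$ in its support, the likelihood ratio of $\mu'$ to $\mu$ is a non-negative supermartingale under $\mu$. It therefore has a finite limit almost surely. Suppose $a$ is chosen infinitely often and the two marginals on $a$ differ. Then some $y$ with $\mu'(a,y)<\mu(a,y)$ is almost surely observed infinitely often, so the limit is zero. Thus the posterior concentrates on hypotheses that agree with $\mu$ on every bundle chosen infinitely often.

Consider the event that $H$ is rationalized at all dates. There, Lemma 4(a) gives $r(a,\mu)\ge r(a',\mu)$ whenever $a$ is chosen infinitely often and $a'$ is contained in a bundle chosen infinitely often. As there are no ties, exactly one bundle is chosen infinitely often, and it is internally stable. So this outcome has probability at least $1-\epsilon$ for every $\epsilon>0$.

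*(ii) implies (i).* The proof has three steps.

*Step 1: The prior.* For each tool choose two non-ordinary values: a *high* value $k_x$ with $W(k_xe_x)>Nc_x$, and a *low* value near zero. For $b\in Z$, define $\xi^b$ as follows. A tool $x$ is drawn uniformly from $X$. It is high if $x\in b$ and low otherwise, and all other tools are low. If the low values are small enough, $b$ is the unique best bundle under $\xi^b$.

Choose $T_0\ge1$ such that, under each $\mu\in\mathcal M$, with probability at least $1-\epsilon/2$ the heuristic keeps one internally stable bundle at all dates $t\ge T_0$. Set
$$T:=5N^2T_0,\qquad G:=4NT,\qquad L:=2GT_0 .$$
Let $s>0$ be small, and let $\|\cdot\|$ be the Euclidean norm. Up to normalization, the prior has three kinds of hypotheses. If two coincide, they are kept as separate copies.

- *Transitional hypotheses.* There is one, $\mu^j$, for each record $j$ with $|j|\le T$ that $H$ reaches with positive probability under some member of $\mathcal M$. Its weight is $s^{\|j\|^2}$. For each $i=(a,y)\in I$, it puts probability $s^{4T|a|-2j_i}$ on the profile that equals $y$ on $a$ and is low elsewhere. The remaining probability is distributed as $\xi^{H(j)}$.
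- *Terminal hypotheses.* There is one, $\nu^{b,\mu}$, for each $\mu\in\mathcal M$ and each non-empty $b$ that is internally stable under $\mu$. Its weight is $s^{L|b|}$. Its marginal on $b$ is that of $\mu$. Independently, the other tools are all low with probability $1-s^G$, and are uniform on $O_{X\setminus b}$ otherwise.
- *The members of $\mathcal M$.* Each has weight $s^{L(N+1)}$.

As $s$ and the low values tend to zero,
$$r(a,\nu^{b,\mu})\to r(a\cap b,\mu)-\sum_{x\in a\setminus b}c_x.$$
By internal stability and the absence of ties, the limit is uniquely maximized at $a=b$. We can therefore fix the low values and $\Delta>0$ so that, for all small $s$, bundle $b$ is best by a margin $\Delta$ under $\nu^{b,\mu}$, and $H(j)$ is best by a margin $\Delta$ under $\mu^j$. Constants below do not depend on $s$.

*Step 2: Dates up to $T$.* Properly extending an observation raises its exponent by at least $2T$. So $\mu^j(i)=(1+o(1))s^{4T|a|-2j_i}$ for $i=(a,y)$. At a record with $|n|\le T$, the mass of $\mu^j$ is therefore of order $s^{\|j-n\|^2+E(n)}$, where
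$$E(n):=4T\sum_{(a,y)\in I}|a|\,n_{(a,y)}-\|n\|^2,\qquad 3T|n|\le E(n)\le G|n|.$$
At a record $n$ reached with positive probability, all the other transitional hypotheses have mass $O(s)$ relative to $\mu^n$.

If $|n|\le T_0$, then $E(n)\le GT_0<L$, so $\mu^n$ has posterior probability $1-O(s)$. This covers all dates up to $T_0$. It also covers all dates on paths that keep the empty bundle from $T_0$ on.

Now fix $\mu\in\mathcal M$ and a history of length $T$ that has positive probability under $\mu$. Suppose that $H$ chooses the same non-empty, internally stable $b$ at dates $T_0,\dots,T$. By order independence it has never chosen $\emptyset$, so the record at date $t$ has $|n|=t$. For $T_0\le t\le T$, the masses satisfy the following bounds.

- The mass of $\nu^{b,\mu}$ is at least a positive constant times $s^{L|b|+GT_0}$, since at most $T_0$ observations come from other bundles.
- Members of $\mathcal M$, and terminal hypotheses for bundles $b'\supsetneq b$, have mass at most $s^{L(|b|+1)}$. This is $O(s)$ relative to $\nu^{b,\mu}$.
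- A terminal hypothesis for $b'\not\supseteq b$ gives each ordinary observation of $b$ probability at most $s^G$. Its mass is at most $s^{L+G(t-T_0)}=s^{Gt+GT_0}$, which is $O(s)$ relative to $\mu^n$.

So the posterior puts probability $1-O(s)$ on $\mu^n$ and the terminal hypotheses for $b$. Under all of these, $b$ is best by a margin $\Delta$.

*Step 3: Dates after $T$.* At date $T$,
$$E(n)\ge3T^2>(2N+1)GT_0\ge L|b|+GT_0 .$$
Hence $\mu^n$ too has mass $O(s)$ relative to $\nu^{b,\mu}$. Let $\Phi_t$ be the total mass of all hypotheses other than the terminal ones for $b$, divided by the mass of $\nu^{b,\mu}$. Then $\Phi_T=O(s)$.

The hypothesis $\nu^{b,\mu}$ has the same marginal on $b$ as $\mu$. So $(\Phi_t)_{t\ge T}$, stopped if $H$ leaves $b$, is a non-negative supermartingale under $\mu$. By the maximal inequality, it ever exceeds $\sqrt s$ with probability $O(\sqrt s)$.

There are finitely many histories of length $T$, so these estimates are uniform. With probability at least $1-\epsilon/2-O(\sqrt s)$, the posterior at every date puts probability $1-O(\sqrt s)$ on hypotheses under which the choice of $H$ is best by a margin $\Delta$. For small $s$, Lemma 4(b) gives (i), simultaneously for all discount factors up to $\bar\alpha$. □

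**Proof of Proposition 3.** Choices are nested, and the empty bundle is never left. Until it is chosen, the record determines the date, which is $|n|$. It also determines the latest bundle, which is the smallest one carried so far. The tools in that bundle were observed in every past period, and every evaluation is a symmetric function of those observations. This proves order independence.

Nested choices are eventually constant, say at $b$. The rest is the argument behind Propositions 7 and 8 of Francetich (2014). Sample averages for subsets of $b$ converge almost surely to their expectations, and standard errors vanish. Since $b$ survives all late reviews, the bundle-based heuristics give $r(b,\mu)\ge r(a,\mu)$ for all $a\subseteq b$. The incremental heuristics give this for $a=b\setminus\{x\}$. Submodularity of $W$ makes $r(\cdot,\mu)$ submodular, so for any $a\subseteq b$,
$$r(b,\mu)-r(a,\mu)\ge\sum_{x\in b\setminus a}\big[r(b,\mu)-r(b\setminus\{x\},\mu)\big]\ge0.\qquad\square$$

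**Proof of Proposition 4.** The argument is the classical one behind the Müntz–Szász theorem. It uses the Blaschke condition: if a bounded holomorphic function on $\{\operatorname{Re}z>0\}$ is not identically zero, its zeros satisfy $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ (Hoffman, 1962, Chapter 8).

Let $\pi$ be the prior. For bundles $a\ne a'$, the function
$$F(z):=\sum_{\mu:\ \mu[d]>0}\pi(\mu)\big[r(a,\mu)-r(a',\mu)\big]\,\mu[n]\,\mu[d]^z$$
is bounded and holomorphic on that half-plane. Suppose $k\ge1$, $H(n+kd)=a$ and $H(n+(k+1)d)=a'$. Then $F(k)>0>F(k+1)$. So $F$ is not identically zero, and it has a zero in $(k,k+1)$. By the Blaschke condition, the reciprocals of these $k$ have a finite sum. Add over the finitely many pairs $(a,a')$. □

**Proof of Proposition 5.** Suppose there is such a history, with posterior $m$. Every observation of $b$ that has positive probability is ordinary, so $a$ is optimal at each non-zero $m^{b,y}$. An observation of $b$ includes one of $a$. By subadditivity, the continuation value of $b$ is thus at least that of $a$ at any belief. Hence $r(a,m^{b,y})\ge r(b,m^{b,y})$ for all $y$. Summing over $y$ gives $r(a,m)\ge r(b,m)$.

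Carrying $b$ and then $a$ is optimal at $m$. Carrying $a$ and then $b$ yields the same information after two periods, and changes the payoff by $(1-\alpha)[r(a,m)-r(b,m)]\ge0$. So $a$ is also optimal at $m$, which contradicts the uniqueness of $b$. □
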